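\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}_n}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
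\newcommand{\one}{\bm{1}}
\newcommand{\Ind}{\mathrm{I}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\osc}{osc}

\title{Superefficient Posterior Contraction and Exact Local Minimax Risk for Multivariate Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For a coordinatewise nondecreasing regression function of $d$ predictors, Wang and Ghosal showed that a projection-posterior built from independent normal step heights contracts in $\LL_1$ at the minimax rate $n^{-1/(d+2)}$. We replace the independent heights by a hierarchical prior that learns the distribution of the local shapes of the function. The new projection-posterior contracts at the rate $o(n^{-1/(d+2)})$ at every monotone function, continuous or not, and the gain costs nothing in the worst case. We determine the exact asymptotic minimax risk under normal errors, both globally and around each monotone function, in every dimension and for every $\LL_p$-loss with $1\le p<1+2/d$. The local risk is a constant, given by a variational formula, times an explicit integral of the partial derivatives and the design density. A projected Bayes estimator attains it without knowledge of the design density or the error variance, and its risk bound does not require normal errors. We also show that the radius of an $\LL_1$-credible ball matches the actual estimation error up to $o(n^{-1/(d+2)})$. This yields honest confidence balls whose radius is $o(n^{-1/(d+2)})$ at every monotone function.

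\medskip\noindent
{\bf Keywords:} Multivariate isotonic regression; Contraction rate; Exact minimax constant; Superefficiency; Dirichlet process; Credible ball.
\end{abstract}

\section{Introduction}

Monotonicity is often the only property of a regression function that can be assumed with confidence, and it is enough to make the function estimable. In one dimension, the global errors of the classical monotone estimators are known in detail, including their limiting constants at smooth functions; see Groeneboom \cite{Gr}, Zhang \cite{Z02} and Durot \cite{Du}. These constants describe particular estimators and do not say how well the best procedure can do.

With $d\ge2$ predictors, the global theory concerns rates. Chatterjee et al.\ \cite{CGS} and Han et al.\ \cite{HWCS} showed that least squares is minimax for squared error up to logarithmic factors. Fokianos et al.\ \cite{FLN} obtained the $\LL_1$-rate $\epsilon_n=n^{-1/(d+2)}$ for an estimator based on averages over rectangles. Deng and Zhang \cite{DZ} showed that $\epsilon_n$ is the minimax $\LL_p$-rate for $p<1+2/d$, and that the rate is slower for $p>1+2/d$. At a smooth point with positive partial derivatives, Han and Zhang \cite{HZ} found the limit law of the rectangle estimator. Its scale is $(\sigma_0^2\prod_k\partial_kf_0/g)^{1/(d+2)}\epsilon_n$, where $g$ is the design density, and they showed that the rate and the dependence on $f_0$ are locally optimal up to a constant. Honest confidence bands are due to Datta et al.\ \cite{DMS}. None of these results shows that the normalized minimax risk converges.

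On the Bayesian side, Lin and Dunson \cite{LD} and Chakraborty and Ghosal \cite{CG} proposed to sample from an unrestricted posterior and project the samples onto the monotone functions. The main theorem of Wang and Ghosal \cite[Theorem 3.1]{WG} treats $d$ predictors. It states that, for step functions with independent normal heights, the projection-posterior probability of $\{\|f^*-f_0\|_1>M_n\epsilon_n\}$ tends to zero for each monotone $f_0$ and each $M_n\to\infty$. In \cite{WG2}, the same authors allow more general ``immersion maps'' in place of projections and study pointwise credible intervals.

In this paper we sharpen that theorem for random predictors. First, with a different prior on the step heights, $M_n$ can be replaced by an arbitrarily small positive constant, at every monotone $f_0$. Second, we find the exact local and global minimax risks and show that a projected Bayes estimator attains both. These two results hold in $\LL_p$ for all $p<1+2/d$. Third, the posterior reports its own $\LL_1$-error correctly up to $o(\epsilon_n)$, uniformly over bounded monotone functions.

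Several ideas come from elsewhere. Exact minimax constants go back to Pinsker \cite{Pi} for ellipsoids and Donoho and Johnstone \cite{DJ} for Besov bodies, and superefficiency at every parameter to Brown et al.\ \cite{BLZ}. The closest work in method is Zhang \cite{Z05}. He derived both properties for wavelet coefficients under squared error by comparison with the Bayes risk of an empirical distribution, in the sense of Robbins \cite{Ro}. We follow that plan. Dirichlet process priors were used for such compound problems by Datta \cite{Da} and by Ignatiadis and Kankanala \cite{IK}. Learning the distribution of short windows of a signal is the principle of the denoiser of Weissman et al.\ \cite{We}. In our problem neither the order constraint nor the loss separates in a basis. The main new step is to match upper and lower bounds through a local problem around a linear function, which applies to every monotone function because such functions are differentiable almost everywhere.

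Section~\ref{sec:setup} describes the prior and the projection. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The appendix contains the auxiliary lemmas.

\section{Setup, prior and posterior}\label{sec:setup}

We write $\preceq$ for the coordinatewise order, $\one$ for a vector of ones, $\ave$ for an arithmetic mean and $\Ind$ for an indicator. Lebesgue measure is $\lambda$, and $|C|=\lambda(C)$. The closed cube with center $x$ and side $r$ is $C(x,r)$. The symbol $\xi$ denotes a standard normal variable or vector, and $\lesssim$ denotes inequality up to a constant.

A function is \emph{monotone} if $x\preceq y$ implies $f(x)\le f(y)$. Let $\cM$ be the set of real monotone functions on $[0,1]^d$, and let $\cM(V)=\{f\in\cM:|f|\le V\}$. Every $f\in\cM$ is Lebesgue measurable and Fr\'echet differentiable almost everywhere (Chabrillac and Crouzeix \cite{CC}). We write $\partial_kf$ for these pointwise derivatives. The \emph{$J$-grid} is the partition of $[0,1]^d$ into $J^d$ congruent cubes $I_j$, called \emph{cells}. Let $\cF_J$ be the space of functions constant on each cell, and let $\cM_J=\cF_J\cap\cM$. Throughout, we fix $d$ and $p$, and put
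\[
1\le p<1+2/d,\qquad \alpha=p/(d+2)<1/d,\qquad \epsilon_n=n^{-1/(d+2)}.
\]

The data $\DD$ are $n$ independent pairs with $Y_i=f_0(X_i)+\varepsilon_i$. The empirical distribution of the predictors is $G_n$.

\begin{assumption}[Design]\label{as:design}
The $X_i$ have distribution $G$ with a bounded density $g$ on $[0,1]^d$. If $p>1$, then $g$ is also bounded away from zero.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
The function $f_0$ belongs to $\cM$. The errors are independent of the predictors and have a distribution $F$ with mean zero and variance $\sigma_0^2\in(0,\infty)$.
\end{assumption}

For $p=1$ these are the conditions of \cite{WG} for random predictors. The next definition lets one procedure serve many pairs $(g,F)$.

\begin{definition}
A family of pairs $(g,F)$ is \emph{regular} if the bounds in Assumption~\ref{as:design} are uniform, the densities are relatively compact in $\LL_1(\lambda)$, the squared errors are uniformly integrable, and the variances are bounded away from zero.
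\end{definition}

A single pair is a regular family. By the Kolmogorov--Riesz theorem, the pairs satisfying the assumptions for which $g$ is H\"older continuous of some order or of bounded variation, and $F$ has a moment of some order above two, form a countable union of regular families.

\paragraph{The prior.}
For an integer $2\le K\le\log n$, put
\[
m=\lceil(K\epsilon_n)^{-1/2}\rceil,\qquad J=m^2K^2,\qquad D=K^{2d}.
\]
Then $m\to\infty$ and $1\le J\epsilon_n/K\to1$. We call the cubes of the $m$-grid \emph{regions} and those of the $m^2$-grid \emph{patches}. The region containing $x$ is $R(x)$. A region contains $m^d$ patches, of side about $K\epsilon_n$. A patch contains $D$ cells of the $J$-grid, of side about $\epsilon_n/K$.

Let $\bS=\{s\in\RR^D:\sum_js_j=0\}$, and let $z^\circ$ be the orthogonal projection of $z\in\RR^D$ onto $\bS$. Let $H$ be the Cauchy distribution on $\bS$, with density proportional to $(1+|s|^2)^{-D/2}$. The vector $\theta_b\in\RR^D$ of heights of $f\in\cF_J$ on a patch $b$ is split into a level and a shape. Independently in each region, we take
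\begin{equation}\label{prior}
\begin{gathered}
\theta_b=\epsilon_n(\mu_b\one+s_b),\qquad s_b\mid P\overset{\rm iid}{\sim}P,\qquad P=(1-\omega)P'+\omega H,\\
\omega\sim\mathrm{Unif}(0,1),\qquad P'\sim\mathrm{DP}(H)\quad\text{independently},
\end{gathered}
\end{equation}
where $\mathrm{DP}(H)$ is the Dirichlet process with base measure $H$. The levels $\mu_b$ have a flat prior, except that $\mu_b=0$ in a patch with no observation.

\paragraph{The posterior.}
Let $N_j$ and $\bar Y_j$ be the number of observations and the mean response in $I_j$. For an empty cell the value of $\bar Y_j$ is immaterial. We use the normal working likelihood with variance
\[
\hat\sigma^2=n^{-1}\Big\{1+\sum_j\sum_{i:X_i\in I_j}(Y_i-\bar Y_j)^2\Big\}.
\]
For a patch $b$, put $z_b=(\bar Y_j/\epsilon_n)_{I_j\subset b}$ and $w_b=(N_j\epsilon_n^2/\hat\sigma^2)_{I_j\subset b}$. Define
\[
|u|_w^2=\min_{\mu\in\RR}\sum_jw_j(u_j-\mu)^2,\qquad \psi(z,w,P)=\int e^{-|z-s|_w^2/2}P(ds)\le1.
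\]
In each region, integrating out the levels gives the proper posterior
\begin{equation}\label{postP}
d\Pi(P\mid\DD)\propto\prod_b\psi(z_b,w_b,P)\,d\Pi(P).
\end{equation}
Given $P$ and $\DD$, the vectors $t_b'=\theta_b/\epsilon_n$ are independent, and $t'_b-z_b\sim\Gamma(z_b,w_b,P)$ if $w_b\ne0$. Here $\Gamma(z,w,P)$ is the law of $s-z+\mu\one$, where
\begin{equation}\label{Gamma}
s\sim\frac{e^{-|z-s|^2_w/2}P(ds)}{\psi(z,w,P)},\qquad
\mu\mid s\sim\N\Big(\frac{\sum_jw_j(z_j-s_j)}{\sum_jw_j},\frac1{\sum_jw_j}\Big).
\end{equation}
Both $\psi$ and $\Gamma$ depend on $z$ only through $z^\circ$.

To define a point estimator, for $e\ge1$ and $A>0$ let
\[
\phi_{e,A}(u)=\int_0^{|u|}e\min(v,A)^{e-1}\,dv .
\]
This function is convex and Lipschitz, is at most $|u|^e$, and equals $|u|^e$ on $[-A,A]$. Put $\phi=\phi_{p,A}$ with $A=A_K$, where $A_K\to\infty$ is the sequence of Lemma~\ref{lem:array}. It depends only on $d$ and $p$, and $1\le A_K\le K^{1/4}$. Let $\hat f\in\cF_J$ be the Bayes estimator whose height $\epsilon_n\hat t_{bj}$ on a nonempty cell minimizes $\E[\phi(\hat t_{bj}-t'_{bj})\mid\DD]$, and set $\hat f=0$ on empty cells. For $p=1$, this is the pointwise posterior median.

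\paragraph{The projection.}
Let $f\in\cF_J$. If $p=1$, put $J'=J$ and $f^c=f$. If $p>1$, jumps of $f_0$ must be located more finely than the $J$-grid allows. In that case let $J'$ be the largest multiple of $J$ with $J'^d\le n/\log^4n$. Let $\check f\in\cF_{J'}$ be the cellwise average of the preliminary estimator in Lemma~\ref{lem:pilot}, and let $f^c(x)$ be the point of $[\check f(x)-A\epsilon_n/2,\check f(x)+A\epsilon_n/2]$ nearest to $f(x)$.

In both cases, $f^*$ is an $\LL_2(G_n)$-projection of $f^c$ onto $\cM_{J'}$, truncated at $\pm\log n$. We call the law of $f^*$, for $f$ drawn from the posterior, the \emph{projection-posterior}. For $p>1$ it is an immersion posterior in the terminology of \cite{WG2}. The same map sends $\hat f$ to a monotone estimator $\hat f^*$. We project in $\LL_2$ because of the following classical property (Robertson et al.\ \cite[Section 1.6]{RWD}), which loses no constant.

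\begin{proposition}\label{prop:proj}
If $u^\dagger$ is an $\LL_2(G_n)$-projection of $u\in\cF_{J'}$ onto $\cM_{J'}$, then $\|u^\dagger-h\|_{p,G_n}\le\|u-h\|_{p,G_n}$ for every $h\in\cM_{J'}$.
\end{proposition}

We write $\E_h$ and $\P_h$ when the regression function is $h$, and $\E_0,\P_0$ when it is $f_0$. They also average over a posterior draw if one appears.

\section{Main results}\label{sec:main}

The difficulty of the problem near $f$ is measured by
\begin{equation}\label{Phi}
\Phi(f)=\int_{[0,1]^d}g(x)^{1-\alpha}\Big(\sigma_0^2\prod_{k=1}^d\partial_kf(x)\Big)^{\alpha}dx,
\end{equation}
which is bounded on $\cM(V)$ by H\"older's inequality.

The constant that multiplies $\Phi$ comes from a local problem. Put $\ell(y)=y_1+\dots+y_d$. For $\bm L\in(0,\infty)^d$ and $B>0$, let $\mathcal H(\bm L,B)$ be the class of monotone functions $h$ on $\cB=\prod_k[0,L_k]$ with $|h-\ell|\le B$. In the white noise model $dZ=h\,dy+dW$ on $\cB$, define
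\begin{equation}\label{kappa}
\mathfrak R(\bm L,B)=\inf_T\sup_{h\in\mathcal H(\bm L,B)}\E\int_{\cB}|T-h|^p,\qquad
\kappa=\kappa_p=\sup_{\bm L,B}\frac{\mathfrak R(\bm L,B)}{\prod_k(L_k+2B)}.
\end{equation}
The number $\kappa$ depends only on $d$ and $p$, and $0<\kappa<\infty$ by Lemma~\ref{lem:tube}.

\begin{theorem}\label{thm:main}
Let $\cE$ be a countable union of regular families. There is a sequence $\bar K_n\to\infty$, depending only on $d$, $p$ and $\cE$, such that the following holds whenever $K=K_n\to\infty$, $K_n\le\bar K_n$, $(g,F)\in\cE$, and $G^*$ is $G_n$ or $G$.
\begin{enumerate}
\item[\rm(i)] For every $f_0\in\cM$, both $\E_0\|f^*-f_0\|_{p,G^*}^p$ and $\E_0\|\hat f^*-f_0\|_{p,G^*}^p$ are $o(\epsilon_n^p)$. In particular,
\[
\E_0\Pi\big(\|f^*-f_0\|_{p,G^*}>c\,\epsilon_n\mid\DD\big)\to0\qquad\text{for every }c>0 .
\]
\item[\rm(ii)] If $f_n\in\cM(V)$ and $f_n\to f_0\in\cM$ in $\LL_1(\lambda)$, then
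\[
\limsup_{n\to\infty}\epsilon_n^{-p}\,\E_{f_n}\|\hat f^*-f_n\|_{p,G^*}^p\le\kappa\Phi(f_0),
\]
and $\E_{f_n}\Pi(\|f^*-f_n\|_{p,G^*}>c\,\epsilon_n\mid\DD)\to0$ for every $c>2\{\kappa\Phi(f_0)\}^{1/p}$.
\end{enumerate}
\end{theorem}

Part (i) fails for the procedure of \cite{WG} with its optimal choice $J\asymp\epsilon_n^{-1}$. Indeed, under the uniform design, the function $f_0=\ell$ is at distance of order $1/J$ from $\cF_J$. The next theorem shows that the constant $\kappa\Phi(f_0)$ in part (ii) cannot be lowered at any $f_0$. Put
\[
\mathcal N(f_0,\delta)=\{f\in\cM:\ \sup|f-f_0|\le\delta,\ f(\bm0)=f_0(\bm0),\ f(\one)=f_0(\one)\}.
\]

\begin{theorem}\label{thm:lower}
Let $g$ be bounded and let the errors be $\N(0,\sigma_0^2)$. Let $T_n$ be any randomized estimator, for instance a draw from any posterior. It may depend on $g$, $\sigma_0$ and $f_0$. For every $f_0\in\cM$, $\delta>0$ and $c<\kappa\Phi(f_0)$,
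\[
\sup_{f\in\mathcal N(f_0,\delta)}\P_f\big(\|T_n-f\|^p_{p,G}>c\,\epsilon_n^p\big)\to1 .
\]
\end{theorem}

Thus $\hat f^*$ is exactly efficient, and the contraction radius in Theorem~\ref{thm:main}(ii) is within a factor of two of the best possible. For $\mathcal A\subset\cM$, write $\mathfrak R_n(\mathcal A)=\inf_T\sup_{f\in\mathcal A}\E_f\|T-f\|_{p,G}^p$.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:design} hold and let the errors be normal.
\begin{enumerate}
\item[\rm(i)] For every $f_0\in\cM$ and $V>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}n^{\alpha}\mathfrak R_n(\mathcal N(f_0,\delta))=\kappa\Phi(f_0),\qquad
\lim_{n\to\infty}n^{\alpha}\mathfrak R_n(\cM(V))=\kappa\sup_{f\in\cM(V)}\Phi(f).
\]
The first equality also holds with $\liminf$. In the setting of Theorem~\ref{thm:main}, the single estimator $\hat f^*$ attains all these limits.
\item[\rm(ii)] For any randomized estimators $T_n$ and any positive $\eta_n\to0$, there is an $f_0\in\cM$ with $\limsup_n(\eta_n\epsilon_n)^{-p}\E_0\|T_n-f_0\|_{p,G}^p=\infty$.
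\end{enumerate}
\end{corollary}

By part (ii), the risk bound $o(\epsilon_n^p)$ in Theorem~\ref{thm:main}(i) cannot be replaced by any specified faster rate. The error at a given $f_0$ can nevertheless be read from the posterior.

\begin{theorem}\label{thm:ball}
Let $p=1$ in the setting of Theorem~\ref{thm:main}. For $\gamma\in(0,1)$, let $\hat r_n$ be the $(1-\gamma)$-quantile of $\|f-\hat f\|_{1,G_n}$ under the unrestricted posterior. For every $V$,
\[
\sup_{f_0\in\cM(V)}\P_0\Big(\big|\hat r_n-\|\hat f-f_0\|_{1,G_n}\big|>\epsilon_nK_n^{-1/2}\Big)\to0 .
\]
Hence the coverage of $\{h\in\cM:\|h-\hat f\|_{1,G_n}\le\hat r_n+\epsilon_nK_n^{-1/2}\}$ tends to one uniformly over $\cM(V)$. The radius of this ball is $O_{\P_0}(\epsilon_n)$ uniformly over $\cM(V)$, and $o_{\P_0}(\epsilon_n)$ at every $f_0\in\cM$.
\end{theorem}

\begin{remark}
The constant $\kappa$ is characterized by \eqref{kappa}, but we do not evaluate it in closed form. The sequences $\bar K_n$ and $A_K$ come from compactness arguments and are not explicit, and we make no claim about moderate sample sizes. Deterministic predictors, which \cite{WG} also allows, and the range $p\ge1+2/d$ are not treated.
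\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Let $\varphi(v)=\operatorname{sgn}(v)|v|^{p-1}$, with $\varphi(0)=0$. For small $t>0$, the function $u^\dagger+t\varphi(h-u^\dagger)$ lies in $\cM_{J'}$. Indeed, strict inequalities between heights of $u^\dagger$ persist, and $\varphi(h-u^\dagger)$ is monotone on each level set of $u^\dagger$. Optimality of $u^\dagger$ gives $\int(u^\dagger-u)\varphi(h-u^\dagger)\,dG_n\ge0$. Now integrate the convexity inequality $|h-u|^p\ge|h-u^\dagger|^p+p\varphi(h-u^\dagger)(u^\dagger-u)$.
\end{proof}

We need some further notation. For a monotone $h$ on a closed box $C$, let $\osc(h,C)$ be its maximum minus its minimum. Define its mean slope $a_k(h,C)$ as $|C|^{-1}$ times the integral of $h$ over the upper face in direction $k$ minus its integral over the lower face. The quantity $|C|a_k(h,C)$ is additive when $C$ is cut along a grid. For $h$ on $[0,K]^d$, put
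\[
a_k(h)=a_k(h,[0,K]^d),\qquad v(h)=K^{-1}\osc(h,[0,K]^d),
\]
so that $a_k(h)\le v(h)$. We identify $s\in\RR^D$ with a step function on $[0,K]^d$ having cells of side $1/K$.

Let $\bar f_0\in\cM_J$ be the cellwise Lebesgue average of $f_0$. Let $\tilde f_0\in\cF_J$ be the cellwise average of the values $f_0(X_i)$. On empty cells, set $\tilde f_0$ and $\bar Y_j$ equal to $\bar f_0$. Denote the height vectors of $\bar f_0/\epsilon_n$ and $\tilde f_0/\epsilon_n$ on a patch $b$ by $\bar t_b$ and $t_b$, and put $v_b=(K\epsilon_n)^{-1}\osc(f_0,b)$. A patch has side $m^{-2}\le K\epsilon_n$. Hence, for $f_0\in\cM(V)$,
\begin{equation}\label{slopes}
a_k(\bar t_b)\le a_k(f_0,b),\qquad v(\bar t_b)\le v_b,\qquad \ave_{\text{all }b}v_b\le2dV,
\end{equation}
where the last bound is Lemma~\ref{lem:osc}.

A rule $T:\RR^D\to\RR^D$ is \emph{equivariant} if $T(z+c\one)=T(z)+c\one$ for all $z$ and $c$. For a distribution $Q$ on $\bS$, define the Bayes risk
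\[
\rho(Q,\tau)=\inf_{T\text{ equivariant}}\int\ave_j\E\,\phi\big(T_j(s+\tau\xi)-s_j\big)\,Q(ds).
\]
Let $Q_R$ be the empirical distribution of the shapes $\bar t_b^\circ$, $b\subset R$. Put
\[
\cO_n(f_0)=\int_{\{g>0\}}g(x)\,\rho\big(Q_{R(x)},\sigma_0K^{d/2}g(x)^{-1/2}\big)\,dx,\qquad
\cD(u)=\int\phi(u/\epsilon_n)\,dG_n .
\]
The nonrandom number $\cO_n(f_0)$ is the risk of an oracle who knows the distribution of shapes in each region.

Finally, let $\Omega_n$ be the event that every cell $I$ of the $J'$-grid satisfies
\[
|G_n(I)-G(I)|\le(\log n)^{-1/2}\max\{G(I),n^{-1}\log^3n\}.
\]
By Bernstein's inequality, $\P_0(\Omega_n^c)\le2n\exp(-\frac13\log^2n)$ for large $n$. If $p>1$, the maximum equals $G(I)$ for large $n$. For every $p$, we have $\max_jN_j\le2\|g\|_\infty n/J^d$ on $\Omega_n$ for large $n$.

The next result shows that both the actual error and the spread of the posterior agree with the oracle risk.

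\begin{proposition}\label{prop:oracle}
Fix $K$, $V$ and a regular family $\cE_0$. Uniformly over $(g,F)\in\cE_0$ and $f_0\in\cM(V)$,
\begin{equation}\label{oracle}
\E_0\,\Ind_{\Omega_n}\Big\{\big|\cD(\hat f-\tilde f_0)-\cO_n(f_0)\big|+\big|\cD(\hat f-f)-\cO_n(f_0)\big|\Big\}\to0 .
\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof may depend on $K$, $V$ and $\cE_0$. Let the regression function, the density $g^{(n)}$ and the error law, of variance $\sigma_n^2$, vary with $n$. It suffices to prove convergence along a further subsequence of any subsequence. We may thus assume that $\sigma_n\to\sigma\in(0,\infty)$ and that $g^{(n)}\to g$ in $\LL_1(\lambda)$ and almost everywhere. We may also assume that
\begin{equation}\label{leb}
\beta_n(x)^2:=m^d\int_{R(x)}|g^{(n)}(y)-g(x)|\,dy\to0\quad\text{for almost every }x,
\end{equation}
because $\int\beta_n^2\to0$ by continuity of translations in $\LL_1$.

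\emph{Step 1: the variance.} Let $\bar\varepsilon_j$ be the mean error in $I_j$, taken as zero if the cell is empty. By the triangle inequality, $\hat\sigma$ differs from $(\ave_i\varepsilon_i^2)^{1/2}$ by at most
\[
n^{-1/2}+\|f_0-\tilde f_0\|_{2,G_n}+\Big(n^{-1}\sum_jN_j\bar\varepsilon_j^2\Big)^{1/2}.
\]
The last two terms have mean squares $O(1/J)$, by Lemma~\ref{lem:osc}, and $O(J^d/n)$. So $\hat\sigma\to\sigma$ in probability, and $\E_0\hat\sigma^2$ is bounded.

\emph{Step 2: a moment bound.} Put $\mathsf n_j=N_j\epsilon_n^2=\hat\sigma^2w_{bj}$, which is bounded on $\Omega_n$. Since $n\epsilon_n^2=\epsilon_n^{-d}$, we have $\cD(\hat f-\tilde f_0)=\int U_n(x)\,dx$ and $\cD(\hat f-f)=\int U_n'(x)\,dx$, where
\[
U_n(x)=(J\epsilon_n)^d\ave\,\mathsf n_j\phi(\hat t_{bj}-t_{bj}),\qquad
U'_n(x)=(J\epsilon_n)^d\ave\,\mathsf n_j\phi(\hat t_{bj}-t'_{bj}),
\]
and the averages run over the cells of $R(x)$. By the Cauchy--Schwarz inequality,
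\begin{equation}\label{CS}
(U_n+U_n')^2\lesssim(\ave\mathsf n_j)\,W_n,\qquad W_n(x)=\ave\,\mathsf n_j\{(\hat t_{bj}-t_{bj})^2+(\hat t_{bj}-t'_{bj})^2\}.
\end{equation}
Since $|t_b^\circ|\lesssim v_b$, Lemma~\ref{lem:moment} gives, on $\Omega_n$,
\[
\E[W_n(x)\mid\DD]\lesssim\ave_{b\subset R(x)}\Big\{1+\hat\sigma^2(1+v_b)+\sum_{I_j\subset b}N_j\bar\varepsilon_j^2\Big\}.
\]
Hence $\E_0\Ind_{\Omega_n}\int W_n$ is bounded, by \eqref{slopes}.

Let $o_n(x)$ be the integrand of $\cO_n$, extended by zero. The rule $T(z)=z$ shows that $o_n\lesssim(g^{(n)})^{1/2}$. Therefore
\[
\Delta_n=\Ind_{\Omega_n}(|U_n-o_n|+|U_n'-o_n|)
\]
is bounded in $\LL_2(\lambda\otimes\P_0)$. If $g(x)=0$, then $\E_0\ave\mathsf n_j\le\beta_n(x)^2$. So \eqref{CS} and the Cauchy--Schwarz inequality give $\E_0\int_{\{g=0\}}\Delta_n\to0$.

It remains to show that $\Delta_n\to0$ in measure on $\{g>0\}$. Put $\bar v_n(x)=\ave_{b\subset R(x)}v_b$. By \eqref{slopes}, $\lambda\{\bar v_n>c\}\le2dV/c$. It is thus enough to prove that, for each $c$ and almost every $x$ with $g(x)>0$, $\Delta_n(x)\Ind\{\bar v_n(x)\le c\}\to0$ in probability.

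\emph{Step 3: one region.} Fix such an $x$, with $\beta_n(x)\to0$ and $g^{(n)}(x)\to g(x)$. Passing to subsequences, we may assume that $\bar v_n(x)\le c$ and, by tightness, that $Q_{R(x)}\to Q$ weakly. Put $\tau^2=\sigma^2K^d/g(x)$.

By \eqref{leb}, all but a fraction $\beta_n(x)$ of the cells of $R(x)$ satisfy $J^d\int_{I_j}|g^{(n)}-g(x)|\le\beta_n(x)$. Uniformly over these cells, $\mathsf n_j\to g(x)K^{-d}$ in probability, and $|t_{bj}-\bar t_{bj}|\le v_b\,o_P(1)$. For the latter, note that given $N_j$, the number $t_{bj}$ is an average of $N_j$ independent variables of range at most $Kv_b$, whose mean is within $O(v_b\beta_n(x))$ of $\bar t_{bj}$.

Given the design, the coordinates $z_{bj}-t_{bj}=\bar\varepsilon_j/\epsilon_n$ are independent. On the cells just described they are asymptotically $\N(0,\tau^2)$, by Lindeberg's theorem. Apply Chebyshev's inequality to averages of bounded Lipschitz functions over the $m^d$ patches, and use Step 1. This shows that the empirical law of $(t_b^\circ,z_b-t_b,w_b)$, $b\subset R(x)$, converges weakly in probability to $Q\otimes\N(0,\tau^2I_D)\otimes\delta_{\tau^{-2}\one}$.

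The conditional laws of $N_j\bar\varepsilon_j^2$ are uniformly integrable. To see this, split each error into a bounded centered part, whose normalized sums have bounded fourth moments, and a remainder of small variance. The weak law of large numbers now gives $\ave_b\sum_jw_{bj}(z_{bj}-t_{bj})^2\to D$ in probability.

Along a further subsequence, the hypotheses of Lemma~\ref{lem:compound} therefore hold almost surely. Since $(J\epsilon_n)^d\hat\sigma^2\to g(x)\tau^2$, that lemma shows that $U_n(x)$, $U_n'(x)$ and $o_n(x)$ all tend to $g(x)\rho(Q,\tau)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\cE$ as an increasing union of regular families $\cE_K$. Choose an increasing sequence $n_K\ge e^K$ such that the left side of \eqref{oracle} is at most $1/K$ for all $n\ge n_K$, $(g,F)\in\cE_K$ and $f_0\in\cM(K)$. Put $\bar K_n=\max\{K:n_K\le n\}$. For fixed $(g,F)$ and $V$, and for large $n$,
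\begin{equation}\label{diag}
\text{the left side of \eqref{oracle} is at most $1/K_n$ for all }f_0\in\cM(V).
\end{equation}
From now on constants may depend on $d$, $p$, $g$, $F$ and $V$, but not on $K$. Put $p'=(p+1+2/d)/2$.

\emph{Step 1: reduction to the oracle.} We show that there are random variables $\zeta_n\ge0$, with $\E_0\zeta_n^p\to0$ uniformly over $\cM(V)$, such that
\begin{equation}\label{reduce}
\begin{aligned}
\epsilon_n^{-1}\|\hat f^*-f_0\|_{p,G^*}&\le(1+o(1))\,\cO_n(f_0)^{1/p}+\zeta_n,\\
\epsilon_n^{-1}\|f^*-f_0\|_{p,G^*}&\le(2+o(1))\,\cO_n(f_0)^{1/p}+\zeta_n .
\end{aligned}
\end{equation}
The event $\Omega_n^c$ is negligible because of the truncation at $\pm\log n$. Let $f_0'\in\cM_{J'}$ be the cellwise Lebesgue average of $f_0$. By Lemma~\ref{lem:osc},
\[
\E_0\|f_0'-f_0\|^p_{p,G^*}\lesssim1/J'=o(\epsilon_n^p),\qquad \E_0\|\tilde f_0-f_0'\|_{1,G_n}\lesssim\epsilon_n/K .
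\]
On $\Omega_n$, each $u\in\cF_{J'}$ with $|u|\le2\log n$ satisfies $\|u\|^p_{p,G}\le(1+o(1))\|u\|^p_{p,G_n}+o(\epsilon_n^p)$. The additive term arises only for $p=1$, and is then $O(J^dn^{-1}\log^4n)$. By Proposition~\ref{prop:proj}, it now suffices to bound $\|u^c-f_0'\|_{p,G_n}$ for $u=\hat f$ and $u=f$.

For $p=1$, the triangle inequality and \eqref{diag} give \eqref{reduce}. For $p>1$,
\[
|u^c-f_0'|\le\min(|u-f_0'|,A\epsilon_n)+(|\check f-f_0'|-A\epsilon_n/2)_+ .
\]
The $p$th power of the last term is at most $(A\epsilon_n/2)^{p-p'}|\check f-f_0'|^{p'}$. By Jensen's inequality and Lemma~\ref{lem:pilot}, its $G_n$-integral has expectation $O(A^{p-p'}\epsilon_n^p)=o(\epsilon_n^p)$ on $\Omega_n$. For the first term, the functional $h\mapsto\|\min(|h|/\epsilon_n,A)\|_{p,G_n}$ is subadditive. Its $p$th power is at most $\cD(h)$, and also at most $A^{p-1}\|h\|_{1,G_n}/\epsilon_n$. Write
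\[
u-f_0'=(u-\hat f)+(\hat f-\tilde f_0)+(\tilde f_0-f_0'),
\]
and use \eqref{diag} and $A^{p-1}/K\to0$. This proves \eqref{reduce}.

\emph{Step 2: proof of (ii).} Apply Lemma~\ref{lem:array} with $e=p$ and $\varsigma=\sigma_0g(x)^{-1/2}$. The function $g\varsigma^c$ is bounded for $0\le c\le p'$: if $p=1$ then $p'\le2$, and otherwise $g$ is bounded below. By \eqref{slopes} and H\"older's inequality over the patches of a region,
\begin{equation}\label{Obound}
\cO_n(f_n)\le\kappa\int\Psi_n+O(A^{-1}),\qquad
\Psi_n(x)=g(x)^{1-\alpha}\Big\{\sigma_0^2\prod_ka_k(f_n,R(x))\Big\}^\alpha .
\end{equation}
Put $\beta=1-d\alpha>0$. For a measurable set $E$, H\"older's inequality gives
\begin{equation}\label{holder}
\int_E\Psi_n\le\sigma_0^{2\alpha}\Big(\int_Eg^{(1-\alpha)/\beta}\Big)^{\beta}\prod_k\Big(\int_Ea_k(f_n,R(x))\,dx\Big)^\alpha\lesssim|E|^\beta ,
\end{equation}
since $\int a_k(f_n,R(x))\,dx\le2V$. In particular, $\cO_n$ is uniformly bounded on $\cM(V)$.

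Let $\Psi$ be the integrand of $\Phi(f_0)$, and let $\eta>0$. Almost every $x$ is a point of differentiability of $f_0$ and a Lebesgue point of $\Psi$ and of $g^{(1-\alpha)/\beta}$. Take such an $x$, a small $\delta$, and a cube $C=C(x,r)$ small enough for Lemma~\ref{lem:linear}(i). For large $n$, the regions meeting $C$ form a box $C_n$ with $C\subset C_n\subset C(x,2r)$ and $|C_n|\to|C|$. That lemma gives
\[
\int_Ca_k(f_n,R(y))\,dy\le|C_n|\,a_k(f_n,C_n)\le|C_n|\,(\partial_kf_0(x)+2\delta).
\]
By \eqref{holder}, $\limsup_n\int_C\Psi_n\le\int_C\Psi+\eta|C|$ for all sufficiently small cubes $C$ centered at $x$. By Vitali's theorem, finitely many disjoint cubes of this kind cover $[0,1]^d$ up to a set of measure at most $\eta$. Applying \eqref{holder} to that set and letting $\eta\to0$ gives $\limsup_n\cO_n(f_n)\le\kappa\Phi(f_0)$. With \eqref{reduce}, this proves (ii).

\emph{Step 3: proof of (i).} We show that $\cO_n(f_0)\to0$ by exhibiting a better rule. Fix $a\ge1$ and an integer $L\ge1$. Let $T'$ be the rule of Lemma~\ref{lem:array} with $e=p'$ and the same $\varsigma$ as before. Let $S_j(z)$ be the mean of $z$ over the cube of $(2LK+1)^d$ cells centered at cell $j$. Its standard deviation is at most $\varsigma L^{-d/2}$. If this window does not fit in the patch, which happens for a fraction at most $2dL/K$ of the cells, put $S_j(z)=z_j$.

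Let $T_j$ be the point of $[T'_j-a,T'_j+a]$ nearest to $S_j$. This rule is equivariant. If $|T'_j-s_j|\le a$, then $|T_j-s_j|\le\min(|S_j-s_j|,2a)$. Otherwise $|T_j-s_j|\le2|T'_j-s_j|$. The ratio of $\phi_{e,A}(u)$ to $|u|\min(|u|,A)^{e-1}$ lies in $[1,e]$. Hence, once $A\ge a$,
\[
\phi(T_j-s_j)\lesssim a^{p-1}\min(|S_j-s_j|,2a)+a^{p-p'}\phi_{p',A}(T_j'-s_j).
\]
Now use Lemma~\ref{lem:array}, the bound $\prod_ka_k(s)^{p'/(d+2)}\le1+v(s)$, and \eqref{slopes}. We obtain
\[
\cO_n(f_0)\lesssim a^{p-p'}+a^{p-1}\Big\{L^{-d/2}+\frac{aL}K+\int\min(b_n(x),2a)\,dx\Big\}.
\]
Here $\epsilon_nb_n(x)$ is the absolute difference between the averages of $f_0$ over the cell containing $x$ and over its window, and $b_n(x)=0$ if the window does not fit. These two cubes are concentric, contain $x$, and have sides at most $3L\epsilon_n$. An affine function has the same average on both, so $b_n(x)\to0$ wherever $f_0$ is differentiable. Let $n\to\infty$, using bounded convergence, then $L\to\infty$, and then $a\to\infty$.
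\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The only auxiliary result used here is Lemma~\ref{lem:minimax}, and we do not use the finiteness of $\kappa$. Assume $\Phi(f_0)>0$, and fix $0<\kappa'<\kappa$ and $\eta\in(0,1/4)$. There are $\bm L$, $B$ and a prior $\pi$ on finitely many $h_1,\dots,h_M\in\mathcal H(\bm L,B)$ whose Bayes risk exceeds $\kappa'|\cT|$, where $\cT=\prod_k[-B,L_k+B]$.

We use the following fact twice. If a monotone function is replaced, on a closed box, by a monotone function with the same values on the boundary of the box, then the result is monotone. To see this, follow the segment between two ordered points.

\emph{Step 1: one tile.} Let $q(y)$ be the smaller of $B$ and the sup-norm distance from $y$ to $\partial\cT$. The functions $\ell\pm q$ are monotone, and $q=B$ on $\cB$. Extend $h\in\mathcal H(\bm L,B)$ to $\cT$ by
\[
h=\ell+q\ \text{ on }\{y\succeq\bm0\}\setminus\cB,\qquad h=\ell-q\ \text{ on }\{y\not\succeq\bm0\}.
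\]
An increasing path can visit $\{y\not\succeq\bm0\}$, $\cB$ and $\{y\succeq\bm0\}\setminus\cB$ only in this order, so the extension is monotone. It equals $\ell$ on $\partial\cT$. Its values outside $\cB$ do not depend on $h$, so observations there carry no information.

\emph{Step 2: making $f_0$ locally affine.} Let $\Psi$ be the integrand of $\Phi(f_0)$, and let $\beta>0$ be a small number chosen in Step 4. Almost every $x$ with $\Psi(x)>0$ is a Lebesgue point of $g$ and $\Psi$ at which $f_0$ has a tangent $\ell_x$ with slopes $a_k>0$. Put $\underline a=\min_ka_k$. All small cubes $C=C(x,r)\subset(0,1)^d$ satisfy
\[
\sup_C|f_0-\ell_x|\le\eta r\underline a\le\frac\delta2,\qquad
\int_C\Big|\frac g{g(x)}-1\Big|\le\beta|C|,\qquad
\Psi(x)|C|\ge(1-\eta)\int_C\Psi .
\]
By Vitali's theorem, choose finitely many disjoint such cubes that carry a fraction at least $1-\eta$ of $\int\Psi$.

For each of them, let $C'=C(x,(1-2\eta)r)$, and let $q'$ be $\underline a$ times the sup-norm distance to $C'$. On $C$, replace $f_0$ by the pointwise median of the monotone functions $f_0$, $\ell_x-q'$ and $\ell_x+q'$. This does not change the values on $\partial C$. The resulting function $f_1$ lies in $\mathcal N(f_0,\delta/2)$ and equals $\ell_x$ on $C'$.

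\emph{Step 3: the prior.} For each cube put $u=\{\sigma_0^2\prod_ka_k/(ng(x))\}^{1/(d+2)}$. Fill $C'$, up to a set of vanishing measure, with a grid of boxes of sides $u(L_k+2B)/a_k$. The $i$th box is the image of $\cT$ under a map $y\mapsto x^{(i)}+(uy_k/a_k)_k$. On it, replace $f_1$ by $\ell_x(x^{(i)})+uh^{(i)}(y)$, where the $h^{(i)}$ are independent draws from $\pi$, extended as in Step 1. For large $n$, this defines a random $f\in\mathcal N(f_0,\delta)$.

\emph{Step 4: the loss.} Fix one cube. In the coordinates of its $i$th box, let $g_i(y)$ be $g/g(x)$. Let $T^{(i)}(y)$ be $(T_n-\ell_x(x^{(i)}))/u$, clipped to $[\ell-B,\ell+B]$. The loss on this box is at least
\[
\frac{g(x)u^{p+d}}{\prod_ka_k}\,\mathsf l_i,\qquad \mathsf l_i=\int_\cB|T^{(i)}-h^{(i)}|^pg_i\,dy .
\]
Given $\DD$ and $T_n$, the $\mathsf l_i$ are independent and bounded. Their conditional means are at least $\mathsf r_i-(2B)^p\int_\cB|g_i-1|$, where $\mathsf r_i=\int_\cB\min_{t\in\RR}\E[\,|t-h^{(i)}(y)|^p\mid\DD]\,dy$.

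Given the design, the $\mathsf r_i$ are independent and bounded. The data in the $i$th box form a Gaussian shift experiment for $h^{(i)}$. Its Gram matrix $\Sigma_i$ has entries $u^2\sigma_0^{-2}\sum h_k(y)h_l(y)$, summed over the rescaled design points in $\cB$. So $\mathsf r_i$ has conditional mean $\mathsf r(\Sigma_i)$, where
\[
\mathsf r(\Sigma)=\int_\cB\E\min_{t\in\RR}\sum_{k=1}^M\pi_k\exp\{(\Sigma^{1/2}\xi)_k-\Sigma_{kk}/2\}\,|t-h_k(y)|^p\,dy .
\]
This function is bounded and continuous. At $\Sigma_0=(\int_\cB h_kh_l)_{k,l}$ it equals the white noise Bayes risk of $\pi$.

By the choice of $u$, the entries of $\Sigma_i$ have means $\int_\cB h_kh_lg_i$ and variances $O(u^2)$. Also $\limsup_n\ave_i\int_\cB|g_i-1|\le2^d|\cT|\beta$. Choose $\beta$ small, depending only on $\pi$, $\bm L$, $B$ and $\kappa'$. Two applications of Chebyshev's inequality then give $\ave_i\mathsf l_i\ge\kappa'|\cT|$ with probability tending to one.

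There are $(1+o(1))|C'|\prod_ka_k/(u^d|\cT|)$ boxes, and $g(x)u^p=\epsilon_n^p\Psi(x)$. Summing over the cubes, we find that with probability tending to one under the prior,
\[
\|T_n-f\|_{p,G}^p\ge(1-o(1))\,\kappa'(1-2\eta)^d(1-\eta)^2\,\Phi(f_0)\,\epsilon_n^p .
\]
As $\kappa'$ and $\eta$ are arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The lower bounds follow from Theorem~\ref{thm:lower}, since $\mathcal N(f_0,\delta)\subset\cM(V)$ for $f_0\in\cM(V)$. If the local upper bound failed for $\hat f^*$, there would be $n_i\to\infty$ and $f_{n_i}\in\mathcal N(f_0,1/i)$ contradicting Theorem~\ref{thm:main}(ii). For the global upper bound, take $f_n\in\cM(V)$ that nearly maximize the risk of $\hat f^*$. By Lemma~\ref{lem:osc}, every subsequence has a further subsequence converging in $\LL_1(\lambda)$ to an element of $\cM(V)$, and Theorem~\ref{thm:main}(ii) applies to it.

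(ii) The space $\cM$ is complete in the supremum metric. By Fatou's lemma, the sets
\[
\{f\in\cM:\ \E_f\|T_n-f\|^p_{p,G}\le i(\eta_n\epsilon_n)^p\text{ for all }n\ge i\},\qquad i=1,2,\dots,
\]
are closed. Every ball with center $f$ contains $f+t\ell$ for small $t>0$, and $\Phi(f+t\ell)>0$. By Theorem~\ref{thm:lower}, the sets have empty interior. By Baire's theorem they do not cover $\cM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
For $p=1$ we have $\cD(u)=\|u\|_{1,G_n}/\epsilon_n$. By Markov's inequality,
\[
|\hat r_n/\epsilon_n-\cO_n(f_0)|\le\frac{\E[\,|\cD(\hat f-f)-\cO_n(f_0)|\mid\DD]}{\min(\gamma,1-\gamma)} .
\]
Also $\E_0\|\tilde f_0-f_0\|_{1,G_n}\lesssim\epsilon_n/K_n$. So \eqref{diag} gives
\[
\E_0\Ind_{\Omega_n}\big|\hat r_n-\|\hat f-f_0\|_{1,G_n}\big|\lesssim\epsilon_n/K_n
\]
uniformly over $\cM(V)$, which proves the first claim. The claims on the radius hold because $\cO_n$ is uniformly bounded on $\cM(V)$ and $\cO_n(f_0)\to0$, as shown in the proof of Theorem~\ref{thm:main}.
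\end{proof}

\appendix
\section{Auxiliary results}

The counting argument in the first lemma is that of \cite[Lemma A.2]{WG}.

\begin{lemma}\label{lem:osc}
If a cube $C$ is cut into $J^d$ congruent cubes $I$, and $h$ is monotone on $C$, then $\ave_I\osc(h,I)\le d\osc(h,C)/J$. The class $\cM(V)$ is compact in $\LL_1(\lambda)$.
\end{lemma}

\begin{proof}
The small cubes lie on at most $dJ^{d-1}$ diagonal chains, and along each chain the oscillations telescope. This proves the bound. Approximation by cellwise averages then shows that $\cM(V)$ is totally bounded. An $\LL_1$-limit agrees almost everywhere with the pointwise upper limit of a subsequence, which belongs to $\cM(V)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $f_0\in\cM$.
\begin{enumerate}
\item[\rm(i)] Suppose $f_0$ is differentiable at an interior point $x$, with tangent $\ell_x$, and let $\delta>0$. For each sufficiently small $r$, all $f\in\cM$ in some $\LL_1(\lambda)$-neighborhood of $f_0$ satisfy $|f-\ell_x|\le\delta r$ on $C(x,2r)$.
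\item[\rm(ii)] If $f_n\in\cM$ and $f_n\to f_0$ in $\LL_1(\lambda)$, then $\liminf_na_k(f_n,[0,1]^d)\ge\int\partial_kf_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $r$, $|f_0-\ell_x|\le\delta r/4$ on $C(x,4r)$. Take $c\in(0,1]$ with $c\sum_k\partial_kf_0(x)\le\delta/4$. If $f(y)>\ell_x(y)+\delta r$ for some $y\in C(x,2r)$, then $f-f_0\ge\delta r/2$ on the box $[y,y+cr\one]$. Hence $\|f-f_0\|_{1,\lambda}\ge(cr)^d\delta r/2$. The other side is symmetric.

(ii) Let $\bm e_k$ be the $k$th unit vector and $0<t<1$. For $f\in\cM$,
\[
a_k(f,[0,1]^d)\ge t^{-1}\int_{\{x_k\le1-t\}}\{f(x+t\bm e_k)-f(x)\}\,dx .
\]
The right side is continuous in $f\in\LL_1(\lambda)$. Take $f=f_n$, let $n\to\infty$, and then let $t\to0$ using Fatou's lemma.
\end{proof}

The rate in the next lemma is that of Deng and Zhang \cite{DZ}. We give a short construction that needs only two moments. It combines medians of means \cite{NY} with a variant of the interval method of Goldenshluger and Nemirovski \cite{GN}.

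\begin{lemma}\label{lem:pilot}
There is an estimator $T$, depending only on the data, with the following property. If $g$ is bounded away from zero and Assumption~\ref{as:data} holds, then $\sup_{f_0\in\cM(V)}\E_0\|T-f_0\|_{e,\lambda}^e\lesssim\epsilon_n^e$ for all $V$ and all $1\le e<1+2/d$.
\end{lemma}

\begin{proof}
Put $J_i=2^i\lceil1/\epsilon_n\rceil$ and $\delta_i=i^22^{id/2}\epsilon_n$ for $1\le i\le i_n$, where $i_n$ is the largest index with $J_i^d\le n/\log^4n$. In each cell of the $J_i$-grid, split the observations by their indices into $i^2$ groups of nearly equal size. Let $T_i$ be the median of the group means, or zero if a group is empty. Starting from zero, project successively onto the intervals $[T_i(x)-\delta_i,T_i(x)+\delta_i]$, $i=1,\dots,i_n$. Truncate the result at $\pm\log n$ to obtain $T(x)$.

By Chernoff's bound, outside an event of probability $o(n^{-2})$, all cells at all levels $i$ contain at least a constant times $n/J_i^d$ points. Given such a design, the mean error of a group exceeds $\delta_i/2$ in absolute value with probability $O(i^{-2})$. For $i$ above a constant this is at most $1/16$, and then it happens for at least half of the groups with probability at most $2^{-i^2}$. By Lemma~\ref{lem:osc}, the cells on which $f_0$ oscillates by more than $\delta_i/2$ have measure at most $4dV/(J_i\delta_i)$. Thus
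\[
\E_0\lambda\{|T_i-f_0|>\delta_i\}\lesssim2^{-i(d+2)/2}.
\]
If $|T_l(x)-f_0(x)|\le\delta_l$ for all $l\ge i$, then $|T(x)-f_0(x)|\le2\delta_i$, provided $\log n\ge V$. So $\E_0\lambda\{|T-f_0|>2\delta_i\}\lesssim2^{-i(d+2)/2}$, and
\[
\E_0\|T-f_0\|_{e,\lambda}^e\lesssim\delta_1^e+\sum_{i<i_n}\delta_{i+1}^e2^{-i(d+2)/2}+(\log n)^e2^{-i_n(d+2)/2}.
\]
Since $ed<d+2$, the sum is $O(\epsilon_n^e)$. The last term is of order $n^{-1/d}$ times a power of $\log n$, which is $o(\epsilon_n^e)$.
\end{proof}

\begin{lemma}\label{lem:minimax}
The infimum defining $\mathfrak R(\bm L,B)$ is attained. It equals the supremum of the Bayes risks of finitely supported priors on $\mathcal H(\bm L,B)$.
\end{lemma}

\begin{proof}
We may restrict to estimators with $|T-\ell|\le B$. These form a convex, weakly compact subset of $\LL_2(\mathbb W\otimes\lambda)$, where $\mathbb W$ is the law of the noise. Likelihood ratios with respect to $\mathbb W$ are square integrable. So each risk is convex and norm continuous in $T$, and hence weakly lower semicontinuous. The average risk is linear in the prior. Fan's theorem \cite{Fan} states that $\min_T\sup_\pi=\sup_\pi\min_T$ for a function that is convex and lower semicontinuous in $T$ on a compact convex set, and concave in $\pi$.
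\end{proof}

\begin{lemma}\label{lem:tube}
We have $0<\kappa<\infty$. Let $C$ be a cube of side $r$, let $\ell_0$ be affine with slopes $a_k\ge0$, and let $\delta>0$. In the model $dZ=h\,dy+\varsigma\,dW$ on $C$, some estimator satisfies
\[
\E\int_C|T-h|^p\le\kappa\varsigma^{2\alpha}|C|\prod_k\{a_k^\alpha+(d+3)\delta^\alpha\}
\]
for all monotone $h$ with $|h-\ell_0|\le\delta r$ on $C$.
\end{lemma}

\begin{proof}
The laws under $\ell+B$ and $\ell-B$ are equivalent, so $\kappa>0$. If $\kappa$ were infinite, Theorem~\ref{thm:lower} with $g=1$ and $f_0=\ell$ would contradict Lemma~\ref{lem:pilot}.

Raise the slopes of $\ell_0$ to $a_k'=a_k+\delta$, keeping its value at the center of $C$. Then $h$ is within $(1+d/2)\delta r$ of the new affine function. Put $u=(\varsigma^2\prod_ka_k')^{1/(d+2)}$. Measure coordinate $k$ in units of $u/a_k'$, and function values in units of $u$. After translation, this gives the problem in \eqref{kappa} with $L_k=a_k'r/u$ and $B=(1+d/2)\delta r/u$. The minimax risk is therefore at most
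\[
u^p|C|\frac{\mathfrak R(\bm L,B)}{\prod_kL_k}\le\kappa\varsigma^{2\alpha}|C|\prod_k(a_k')^\alpha\{1+(d+2)\delta/a_k'\}.
\]
Finally, $(a_k')^\alpha\le a_k^\alpha+\delta^\alpha$ and $\delta(a_k')^{\alpha-1}\le\delta^\alpha$.
\end{proof}

The next lemma removes the requirement that $h$ be close to an affine function. Its proof uses the standard splitting of a Gaussian observation into two independent ones \cite{Ne}. It also estimates a smoothed version of the loss without bias, an idea of Lepski et al.\ \cite{LNS}.

\begin{lemma}\label{lem:patch}
Let $\phi_0$ be convex and Lipschitz with $0\le\phi_0(u)\le|u|^p$, and let $\eta\in(0,1)$. For all large integers $K$, there is a randomized estimator in the model $dZ=h\,dy+dW$ on $[0,K]^d$ such that
\[
K^{-d}\,\E\int\phi_0(T-h)\le\kappa\prod_ka_k(h)^\alpha+\eta(1+v(h))
\]
for all monotone $h$ with $\int h=0$.
\end{lemma}

\begin{proof}
It suffices to obtain the bound with $\eta$ multiplied by a constant depending on $d$, $p$ and $\phi_0$. With an independent noise $W'$, form $Z_1=Z+\eta W'$ and $Z_2=Z-\eta^{-1}W'$. These are independent observations of $h$, with noise levels $\varsigma_1=(1+\eta^2)^{1/2}$ and $\varsigma_2=(1+\eta^{-2})^{1/2}$. Fix an integer $l\ge d/\eta$, and let $\mathsf A$ average over the $(lK)^d$ bins of side $1/l$. By Lemma~\ref{lem:osc},
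\begin{equation}\label{bin}
K^{-d}\int|\mathsf Ah-h|\le\eta v(h).
\end{equation}

\emph{Step 1: finitely many candidates.} We construct estimators from $Z_1$, their number independent of $K$, such that for each $h$ one of them satisfies the bound. The histogram $T_0$ of $Z_1$ on the bins has pointwise standard deviation at most $2l^{d/2}$. By \eqref{bin}, it satisfies the bound if $v(h)\ge V:=2l^{d/2}/\eta$.

If $v(h)<V$, then $f=h(K\,\cdot)/K$ lies in $\cM(V)$. Fix $f_0\in\cM(V)$. For almost every $x$, there is a $\delta>0$ such that all small cubes $C=C(x,r)$ satisfy Lemma~\ref{lem:linear}(i) and
\[
\prod_k\{\partial_kf_0(x)^\alpha+(d+3)\delta^\alpha\}\le|C|^{-1}\int_C\prod_k(\partial_kf_0)^\alpha+\eta .
\]
Choose finitely many disjoint such cubes that cover $[0,1]^d$ up to measure $\eta l^{-d/2}$. On each dilated cube $KC$, use the estimator of Lemma~\ref{lem:tube} with $\ell_0=K\ell_x(\cdot/K)$. Elsewhere use $T_0$. For all $f$ in an $\LL_1$-neighborhood of $f_0$ that does not depend on $K$, the normalized risk is at most
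\[
\kappa(1+\eta)\Big\{\int\prod_k(\partial_kf_0)^\alpha+\eta\Big\}+\mathrm{Lip}(\phi_0)\{\eta v(h)+2\eta\}.
\]
By H\"older's inequality and Lemma~\ref{lem:linear}(ii), after shrinking the neighborhood,
\[
\int\prod_k(\partial_kf_0)^\alpha\le\prod_k\Big(\int\partial_kf_0\Big)^\alpha\le\prod_ka_k(h)^\alpha+\eta .
\]
Also $\prod_ka_k(h)^\alpha\le1+v(h)$. So the bound holds on this neighborhood. Finitely many such neighborhoods cover the compact set $\cM(V)$, and they give the remaining candidates $T_1,\dots,T_M$.

\emph{Step 2: selection.} The bin averages $y_\iota$ of $Z_2$ are independent and normal, with means $(\mathsf Ah)_\iota$ and standard deviation $\tau_2=\varsigma_2l^{d/2}$. Take an even real kernel $\mathsf k$ of integral one whose Fourier transform $\hat{\mathsf k}$ is smooth and compactly supported. After rescaling it, $\|\phi_0*\mathsf k-\phi_0\|_\infty\le\eta$. Let $\tilde{\mathsf k}$ be the Schwartz function with Fourier transform $\hat{\mathsf k}(t)e^{\tau_2^2t^2/2}$. Then $\chi=\phi_0*\tilde{\mathsf k}$ is Lipschitz, does not depend on $K$, and satisfies $\E\chi(u+\tau_2\xi)=(\phi_0*\mathsf k)(u)$.

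Let $\hat\imath$ minimize the score $\ave_\iota\chi((\mathsf AT_i)_\iota-y_\iota)$ over $0\le i\le M$, and put $T=\mathsf AT_{\hat\imath}$. Given $Z_1$, the $i$th score has mean within $\eta$ of $K^{-d}\int\phi_0(\mathsf AT_i-\mathsf Ah)$. Its standard deviation is at most $\mathrm{Lip}(\chi)\tau_2(lK)^{-d/2}$. By Jensen's inequality and \eqref{bin},
\[
K^{-d}\E\int\phi_0(T-h)\le\min_iK^{-d}\E\int\phi_0(T_i-h)+\mathrm{Lip}(\phi_0)\eta v(h)+2\eta+\frac{2(M+1)\mathrm{Lip}(\chi)\tau_2}{(lK)^{d/2}} .
\]
The last term is below $\eta$ for large $K$.
\end{proof}

\begin{lemma}\label{lem:array}
Let $p'=(p+1+2/d)/2$. There is a sequence $A_K\to\infty$, depending only on $d$ and $p$, with $1\le A_K\le K^{1/4}$ and the following property. For large $K$, $e\in\{p,p'\}$ and $\varsigma\ge1/A_K$, some equivariant rule $T$ satisfies, for all monotone $s\in\RR^D$,
\[
\ave_j\E\,\phi_{e,A_K}\big(T_j(s+\varsigma K^{d/2}\xi)-s_j\big)\le\kappa_e\Big(\varsigma^2\prod_ka_k(s)\Big)^{e/(d+2)}+\frac{\varsigma^e+\varsigma^{e-1}v(s)}{A_K}.
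\]
\end{lemma}

\begin{proof}
First let $\varsigma=1$ and $z=s+K^{d/2}\xi$. Add an independent $\N(0,K^{-d})$ multiple of $\one$ to $z^\circ$. The result has the law of the cell averages in the model of Lemma~\ref{lem:patch} with $h=s^\circ$. These averages are sufficient for step functions, so the full observation can be generated by further randomization.

For an integer $A$, apply Lemma~\ref{lem:patch} with exponent $e$, $\phi_0=\phi_{e,A^2}$ and $\eta=1/(2A)$. Average the estimator over each cell and over the randomization, which does not increase the risk. Then add $(\ave_jz_j)\one$, which costs at most $\mathrm{Lip}(\phi_0)K^{-d/2}$. The resulting rule is equivariant. For $K\ge K_0(A)$ and both values of $e$, it satisfies the stated bound with $\varsigma=1$, loss $\phi_{e,A^2}$ and denominator $A$.

Let $A_K$ be the largest integer $A\le K^{1/4}$ with $K_0(A)\le K$, or $1$ if there is none. For general $\varsigma$, apply the rule to $z/\varsigma$ and multiply by $\varsigma$. The claim follows from
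\[
\phi_{e,A}(\varsigma u)=\varsigma^e\phi_{e,A/\varsigma}(u)\le\varsigma^e\phi_{e,A^2}(u).\qedhere
\]
\end{proof}

The last two lemmas concern the posterior \eqref{postP}--\eqref{Gamma} in one region with $\nu$ patches. The vectors $z_b$ and $w_b$ are treated as deterministic, and $D$ and $\phi$ are fixed. We write $\E'$ for the posterior expectation. Terms with $w_{bj}=0$ are omitted from weighted sums.

\begin{lemma}\label{lem:moment}
For arbitrary $t_b\in\RR^D$, put
\[
c_b=1+\sum_jw_{bj}(z_{bj}-t_{bj})^2+\max_jw_{bj}+\log(1+|t_b^\circ|).
\]
With constants depending only on $D$ and $\phi$,
\[
-\log\psi(z_b,w_b,H)\lesssim c_b,\qquad
\sum_{b,j}w_{bj}\big\{\E'(t'_{bj}-z_{bj})^2+(\hat t_{bj}-z_{bj})^2\big\}\lesssim\sum_bc_b .
\]
\end{lemma}

\begin{proof}
The unit ball around $t_b^\circ$ in $\bS$ has $H$-measure at least a constant times $(2+|t_b^\circ|)^{-D}$. On this ball $|z_b-s|_{w_b}^2\le2c_b$. This gives the first bound.

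Since $P\ge\omega H$, the normalizing constant $\mathsf Z$ of \eqref{postP} is at least $(\nu+1)^{-1}\prod_b\psi(z_b,w_b,H)$. Bayes' formula gives $\E'\exp(\frac12\sum_b|z_b-s_b|^2_{w_b})=1/\mathsf Z$. By Jensen's inequality, $\E'\sum_b|z_b-s_b|_{w_b}^2\lesssim\sum_bc_b$. By \eqref{Gamma}, given $s_b$, the sum $\sum_jw_{bj}(t'_{bj}-z_{bj})^2$ equals $|z_b-s_b|^2_{w_b}$ plus a $\chi_1^2$ variable if $w_b\ne0$. This bounds the terms involving $t'$.

Finally, $\phi(u)\ge|u|-1$ and $\E'\phi(\hat t_{bj}-t'_{bj})\le\E'\phi(z_{bj}-t'_{bj})$. Hence $|\hat t_{bj}-z_{bj}|\lesssim1+\E'|t'_{bj}-z_{bj}|$, which bounds the remaining terms.
\end{proof}

\begin{lemma}\label{lem:compound}
Let $\nu\to\infty$. Suppose that the empirical law of $(t_b^\circ,z_b-t_b,w_b)$ converges weakly to $Q\otimes\N(0,\tau^2I_D)\otimes\delta_{w_0}$, where $w_0=\tau^{-2}\one$ and $\tau>0$. Suppose also that $\max_{b,j}w_{bj}$ and $\ave_b|t_b^\circ|$ are bounded, and that $\ave_b\sum_jw_{bj}(z_{bj}-t_{bj})^2\to D$. Then
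\[
\ave_{b,j}\tau^2w_{bj}\phi(\hat t_{bj}-t_{bj})\to\rho(Q,\tau),\qquad
\ave_{b,j}\tau^2w_{bj}\phi(\hat t_{bj}-t'_{bj})\to\rho(Q,\tau),
\]
the latter in posterior probability. Moreover, $\rho(Q_n,\tau_n)\to\rho(Q,\tau)$ if $Q_n\to Q$ weakly and $\tau_n\to\tau$.
\end{lemma}

\begin{proof}
Let $Z=s+\tau\xi$, with $s\sim Q$ independent of $\xi$. The empirical laws of the $c_b$ in Lemma~\ref{lem:moment} are uniformly integrable. Indeed, the quadratic term converges in law to $\chi^2_D$ with convergence of means, and the logarithmic term is controlled by $\ave_b|t_b^\circ|$.

\emph{Step 1: the posterior of $P$ concentrates at $Q$.} Give the subprobability measures on $\bS$ the vague topology, which is compact and metrizable. If all $w_j>0$, the function $s\mapsto e^{-|z-s|_w^2/2}$ vanishes at infinity on $\bS$, and depends continuously on $(z,w)$ in the supremum norm. So $\psi$ is jointly continuous at such $w$. Put
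\[
\Lambda_\nu(P)=\ave_b\log\psi(z_b,w_b,P),\qquad\Lambda(P)=\E\log\psi(Z,w_0,P).
\]
Since $\log\psi\le0$, Fatou's lemma shows that
\begin{equation}\label{usc}
P_\nu\to P\quad\text{implies}\quad\limsup\Lambda_\nu(P_\nu)\le\Lambda(P).
\end{equation}
If also $P_\nu\ge cH$ for some $c>0$, then Lemma~\ref{lem:moment} and uniform integrability give $\Lambda_\nu(P_\nu)\to\Lambda(P)>-\infty$.

Up to a constant factor, $\psi(\cdot,w_0,P)$ is the density on $\bS$ of $P$ convolved with the law of $\tau\xi^\circ$, and this density determines $P$. By the information inequality, $Q$ is the unique maximizer of $\Lambda$, and $\Lambda(Q)\ge\Lambda(H)>-\infty$. Let $\mathcal C$ be a closed set not containing $Q$. By \eqref{usc} and compactness, there is a $\delta>0$ with $\sup_{\mathcal C}\Lambda_\nu\le\Lambda(Q)-3\delta$ for large $\nu$.

Choose $\omega_0\in(0,1)$ with $\log(1-\omega_0)>-\delta$. Then $\Lambda((1-\omega_0)Q+\omega_0H)>\Lambda(Q)-\delta$. By the convergence noted after \eqref{usc}, there is a neighborhood of $(\omega_0,Q)$ on which
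\[
\Lambda_\nu((1-\omega)P'+\omega H)\ge\Lambda(Q)-2\delta
\]
for all large $\nu$. It has positive prior probability, because a Dirichlet process whose base measure has full support charges every weak neighborhood \cite[Chapter 4]{GV}. By \eqref{postP}, the posterior probability of $\mathcal C$ is $O(e^{-\nu\delta})$.

\emph{Step 2: the actual loss.} By \eqref{Gamma}, $\Gamma$ is weakly continuous at each point $(z,w_0,Q)$. The law $\Gamma(Z^\circ,w_0,Q)$ is the conditional law of $s-Z$ given $Z^\circ$. An equivariant rule has the form $z+\vartheta(z^\circ)$. So $\rho(Q,\tau)$ is attained by taking $\vartheta_j(z^\circ)$ to be the zero of
\[
a\mapsto\int\phi'(a-u_j)\,\Gamma(z^\circ,w_0,Q)(du).
\]
The marginals of $\Gamma$ have positive densities, and $\phi'$ is bounded, nondecreasing and nonconstant. This function is therefore continuous and strictly increasing, and its zero is stable under weak convergence of the integrating measure.

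The vector $\hat t_b-z_b$ equals $\vartheta^{(\nu)}(z_b^\circ,w_b)$ whenever all $w_{bj}>0$, where $\vartheta^{(\nu)}$ is defined in the same way from the mixture $\E'\Gamma(\cdot,\cdot,P)$. By Step 1, $\vartheta^{(\nu)}(z_\nu,w_\nu)\to\vartheta(z)$ whenever $(z_\nu,w_\nu)\to(z,w_0)$. By the extended continuous mapping theorem, the empirical law of $(z_b^\circ,w_b,t_b-z_b,\hat t_b-z_b)$ converges to the law of $(Z^\circ,w_0,s-Z,\vartheta(Z^\circ))$. By Lemma~\ref{lem:moment}, the summands $w_{bj}\phi(\hat t_{bj}-t_{bj})$ have bounded mean square. This proves the first limit.

\emph{Step 3: the posterior loss.} Truncate the summands of the second average at a level $M$. Let $P_\nu\to Q$ be any sequence of probability measures. Given $P=P_\nu$, the $t_b'$ are independent, so the truncated average has variance $O(1/\nu)$. By Step 2 and the continuity of $\Gamma$, its mean tends to
\[
\ave_j\E\min\{\phi(Z_j+\vartheta_j(Z^\circ)-s_j),M\}.
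\]
By Step 1, the truncated average has this limit in posterior probability. By Lemma~\ref{lem:moment}, the posterior expected truncation error is $O(1/M)$, uniformly in $\nu$. Letting $M\to\infty$ gives the second limit.

Finally, the argument of Step 2 shows that the optimal functions $\vartheta$ for $(Q_n,\tau_n)$ converge continuously to the one for $(Q,\tau)$. As at the end of the proof of Lemma~\ref{lem:moment}, their second moments are $O(1+\tau_n^2)$. Hence the Bayes risks converge.
\end{proof}

\end{document}
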